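\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\SB}{\textsc{Shift Bribery}}
\newcommand{\SC}{\textsc{Set Cover}}
\newcommand{\WSP}{\textsc{Weighted Set Partition}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\seq}[1]{\langle #1\rangle}
\newcommand{\rev}[1]{\overleftarrow{\langle #1\rangle}}
\newcommand{\collapse}{\mathrm{coNP}\subseteq\mathrm{NP}/\mathrm{poly}}

\title{Faster Parameterized Algorithms for\\ Borda and Maximin Shift Bribery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \SB{} one pays voters to move a preferred candidate up in their
rankings until that candidate wins. Bredereck et al.\ proved that for
Borda and Maximin this problem is fixed-parameter tractable in the total
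number~$t$ of unit shifts. Up to polynomial factors, the best known
running times are $2^t$ for Borda and $2^{O(t^2)}$ for Maximin. For both
rules, arbitrary prices, and $n$~voters, we obtain time
$2^{t-\Omega(t/\log(n+2))}$, and hence $2^{t-\Omega(\sqrt t)}$. Building on
recent subexponential algorithms for \SC{} and the traveling salesman
problem, we obtain time $2^{\eps t}$, for every $\eps>0$, in two cases:
if each shift has length $o(\log t)$ and the budget is polynomial in~$t$,
and, with randomization, if each shift has length $o(\log\log t)$ and the
prices are arbitrary. For positive, strictly convex prices and
budget~$B$, the same tools give time $2^{\eps B}$ for shifts of any
length. We do not lower the base~$2$ for all instances. We show that doing
so would refute the Log-Set-Cover Conjecture, already for unit prices and
shifts of length $O(\log t)$. Finally, unless $\collapse$, there is no
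polynomial partial kernel, which answers a question of Bredereck et al.
\end{abstract}

\section{Introduction}

Prizes, league titles, and public offices are often awarded by combining
several rankings. A contestant who trails by a small margin may try to
improve his or her place in some of them, and each improvement takes an
effort that depends on the ranking and on the number of places gained.
Elkind et al.~\cite{EFS} modeled the planning of such a campaign as
follows (Section~\ref{sec:sb} has the formal definition).

\begin{center}
\begin{minipage}{0.9\linewidth}
\SB\\
\textbf{Input:} An election, a candidate~$p$, a budget, and, for each
voter and each~$j$, the price of moving $p$ up by $j$ places.\\
\textbf{Question:} Is there an affordable choice of moves after which $p$
is a winner?
\end{minipage}
\end{center}

In a close race $p$ needs to gain few places in total, and we denote their
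number by~$t$. We ask how the running time of exact algorithms must grow
with~$t$.

\paragraph{Related Work.}
Bredereck, Chen, Faliszewski, Nichterlein, and Niedermeier~\cite{BCFNN}
solved Borda and Maximin \SB{} with arbitrary prices in time
$O^*((2^t(t+1)t)^t)$, and showed that the Copeland variant is W[1]-hard.
They also reduced the numbers of candidates and voters to exponential
functions of~$t$, and asked whether polynomials suffice. Faliszewski,
Manurangsi, and Sornat~\cite[Theorem~5]{FMS} improved the time for Borda
to $O^*(2^{O(t)})$. Their dynamic program has $O^*(2^t)$ states, so we
take $O^*(2^t)$ as the bound to beat. Similar programs compute Dodgson
scores~\cite{BGN} and count briberies~\cite{BBFN}. For Maximin we know of
no improvement on~\cite{BCFNN}. For the parameterization by the number of
candidates, see Knop et al.~\cite{KKM}.

The bound $2^t$ comes from dynamic programming over subsets, as it does
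for \SC. Koivisto~\cite{Koi} sped up this method for sets of bounded size.
After the refutations of the Exponential Time Hypothesis announced in
October 2026~\cite{Ant,OAI}, Chen, Mao, and Zhang~\cite{CMZ} and Koana,
Kumabe, and Nederlof~\cite{KKN} gave subexponential algorithms for \SC{}
with small sets. Wu, Reichman, and Itty~\cite{WRI} and, independently,
Jabal Ameli, Mohrin, Nederlof, and Wang (see~\cite{WRI}) did the same for
the traveling salesman problem. None of these results refutes the
Log-Set-Cover Conjecture of Krauthgamer and Trabelsi~\cite{KT}.

\paragraph{Our Contributions.}
Let $n$ be the number of voters and let $\ell\le t$ bound the length of a
single shift. Our running times are governed by the \emph{width}
\[
  w=\min\{\ell,\ \log(2+n/t)\},
\]
which is small if the shifts are short or if the voters are few compared
with~$t$. Table~\ref{tab} lists the results. There are three main points.

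\begin{table}[t]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
 & width & prices & result & relies on\\
\midrule
Thm~\ref{thm:all} & any & arbitrary &
  $2^{t-\Omega(t/w)}$, $2^{t-\Omega(\sqrt t)}$ & \\
Thm~\ref{thm:poly} & $o(\log t)$ & budget $t^{O(1)}$ & $2^{\eps t}$ &
  \cite{CMZ}\\
Thm~\ref{thm:arb} & $o(\log\log t)$ & arbitrary &
  $2^{\eps t}$, randomized & \cite{WRI}\\
Thm~\ref{thm:convex} & any & strictly convex & $2^{\eps B}$ & \cite{CMZ}\\
\midrule
Thm~\ref{thm:lower} & $O_\eps(\log t)$ & unit & not $2^{(1-\eps)t}$ &
  Log-Set-Cover\\
Thm~\ref{thm:kernel} & any & unit & no poly.\ partial kernel &
  $\mathrm{coNP}\not\subseteq\mathrm{NP}/\mathrm{poly}$\\
\bottomrule
\end{tabular}
\caption{Results for Borda and Maximin \SB. Polynomial factors are
omitted, $B$ is the budget, and $\eps>0$ is any constant. Strictly convex
prices are positive by definition. Both lower bounds also hold for
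all-or-nothing prices.}
\label{tab}
\end{table}

\begin{enumerate}
\item On all instances, we improve the factor $2^t$ by a superpolynomial
amount. This algorithm is deterministic and uses no outside results.
\item For polynomial budgets we locate a threshold at logarithmic width.
Below it the problem takes subexponential time. At the threshold, no base
smaller than~$2$ works for all constant factors in the width, unless the
Log-Set-Cover Conjecture fails.
\item We answer the kernelization question of~\cite{BCFNN} in the
negative, unless $\collapse$. The closest earlier result is the kernel
lower bound for Dodgson scores of Fellows et al.~\cite{FJLRS}.
\end{enumerate}

Our subexponential algorithms call the algorithms of the recent
preprints~\cite{CMZ,WRI} as subroutines. What we contribute there are the
reductions. They have to express repeated demands, the rule that a voter
is bribed only once, and the prices, all with $O(t)$ elements, however
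large the election is.

\paragraph{Article Outline.}
Section~\ref{sec:pre} fixes notation and states the results that we cite.
Section~\ref{sec:sb} defines the problem and gives a common form for the
two rules. Sections~\ref{sec:t} and~\ref{sec:B} treat the number of unit
shifts and the budget, and Section~\ref{sec:end} lists open questions. One
routine proof is deferred to the appendix.

\section{Preliminaries}\label{sec:pre}

Logarithms are binary. For a nonnegative vector~$x$, we write $|x|$ for the
sum of its entries. Inequalities and minima of vectors are taken entrywise.
For real $0<a\le M$ we use the standard estimate
\begin{equation}\label{eq:binom}
  \sum_{j\le a}\binom Mj\le (eM/a)^a .
\end{equation}

\subsection{Elections and Voting Rules}

An election has a candidate set~$C$ and voters $V=\{1,\dots,n\}$, each of
whom ranks~$C$ linearly. Let $N(c,c')$ count the voters who rank $c$
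above~$c'$. The \emph{Borda} score of~$c$ is $\sum_{c'\ne c}N(c,c')$ and
its \emph{Maximin} score is $\min_{c'\ne c}N(c,c')$. All candidates of
highest score win. Inside a ranking, $\seq A$ is a fixed order of the
set~$A$, and $\rev A$ is the opposite order.

\subsection{Parameterized Complexity}

The notation $O^*$ hides factors polynomial in the input length. A
\emph{polynomial partial kernel} for \SB{} is a polynomial-time algorithm
that outputs an equivalent instance with $t^{O(1)}$ candidates and voters.
The prices may remain large.

In \SC{} we are given a family~$\F$ of nonempty subsets of an $N$-element
universe~$U$ and a number~$r$, and we ask whether at most $r$ sets
cover~$U$. In \WSP{} the sets have nonnegative integer weights, and we ask
for a partition of~$U$ into sets of~$\F$ whose weight is within a given
budget.

\begin{fact}[\cite{CMZ}]\label{fact:sc}
For every function $k(N)=o(\log N)$, \SC{} with sets of size at most $k(N)$
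has a deterministic $O^*(2^{o(N)})$-time algorithm.
\end{fact}

\begin{fact}[\cite{WRI}]\label{fact:tsp}
A lightest Hamiltonian cycle in a complete directed graph with $N$ vertices
and arbitrary nonnegative integer weights can be found, with probability
at least $2/3$, in time $O^*(2^{O(N\log\log N/(\log N)^{1/8})})$.
\end{fact}

Fact~\ref{fact:tsp} rests in turn on the counting algorithm behind the
refutation of the Exponential Time Hypothesis. The \emph{Log-Set-Cover
Conjecture}~\cite{KT} says that for every $\eps>0$ there is a $\Delta>1$
such that \SC{} with sets of size at most $\Delta\log N$ has no
$O^*(2^{(1-\eps)N})$-time algorithm. We also need three older results.

\begin{fact}[\cite{DM}]\label{fact:dm}
Let $k\ge3$ and $\eps>0$. Unless $\collapse$, no polynomial-time algorithm
reduces perfect matching in $k$-uniform hypergraphs with $N$ vertices to
instances, of any problem, with $O(N^{k-\eps})$ bits.
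\end{fact}

\begin{fact}[\cite{FT}]\label{fact:ft}
Given $x\in\mathbb Z^M$, one can compute in polynomial time a vector
$\bar x\in\mathbb Z^M$ with $O(M^3)$-bit entries such that $x\cdot y$ and
$\bar x\cdot y$ have the same sign for all $y\in\{-1,0,1\}^M$.
\end{fact}

\begin{fact}[\cite{FLPS}]\label{fact:sep}
Given a set $V$ and integers $a,b$, one can list in time
$\binom{a+b}{a}2^{o(a+b)}|V|^{O(1)}$ subsets of~$V$ with the following
property. For any two disjoint subsets of~$V$ of sizes at most $a$ and~$b$,
some listed set contains the first and is disjoint from the second.
\end{fact}

\section{Shift Bribery}\label{sec:sb}

\subsection{The Problem}

An instance consists of an election, a candidate~$p$, a nondecreasing price
function $\pi_i\colon\mathbb N\to\mathbb N$ with $\pi_i(0)=0$ for each
voter~$i$, a budget~$B$, and integers $t\ge\ell\ge1$. Let $P_i(j)$ be the
set of the $j$ candidates immediately above~$p$ in the ranking of
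voter~$i$. It is defined only if there are that many.

An \emph{action} is a vector $s\in\{0,\dots,\ell\}^n$ with $|s|\le t$ for
which all sets $P_i(s_i)$ are defined. It moves $p$ past $P_i(s_i)$ in the
ranking of voter~$i$, so it consists of $|s|$ \emph{unit shifts}. Its price
is $\sum_i\pi_i(s_i)$, and it is \emph{successful} if $p$ wins afterwards.
The question is whether some successful action has price at most~$B$.

\subsection{Parameters and Price Functions}

For $\ell=t$ this is the parameterized problem of~\cite{BCFNN}. One may
always lower $\ell$ to the length of the longest affordable shift. The
width $w=\min\{\ell,\log(2+n/t)\}$ is at least~$1$. By ``$w=o(\log t)$'' we
mean that $w$ is bounded by a fixed function of~$t$ with this growth, and
likewise for $o(\log\log t)$. Thus $w=o(\log t)$ holds if $\ell=o(\log t)$,
and also if $n\le t^{1+o(1)}$.

\emph{Unit} prices have $\pi_i(j)=j$. \emph{All-or-nothing} prices do not
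depend on~$j$ for $j\ge1$. Each of the five price families
of~\cite{BCFNN} contains one of these two. We call prices \emph{strictly
convex} if the increments $\pi_i(j)-\pi_i(j-1)$ are positive and strictly
increasing for as long as $P_i(j)$ is defined.

\subsection{Targets}

Let $x_c(s)$ be the number of voters $i$ with $c\in P_i(s_i)$. Then
$|x(s)|=|s|$. A \emph{target} is a pair $(\tau,d)$ of an integer~$\tau$ and
a vector $d\in\mathbb N^{C\setminus\{p\}}$ with $|d|\le\tau\le t$. An
action \emph{meets} it if $|s|=\tau$ and $x(s)\ge d$.

\begin{lemma}\label{lem:target}
For Borda and Maximin, one can compute in polynomial time at most $(t+1)^2$
targets such that an action is successful if and only if it meets one of
them.
\end{lemma}

\begin{proof}
Try each $\tau\in\{0,\dots,t\}$ as the value of $|s|$. Under Borda, $p$
gains $\tau$ points and $c$ loses $x_c(s)$ points. So we take
$d_c=\max\{0,\score(c)-\score(p)-\tau\}$.

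Under Maximin, $N(p,c)$ rises by $x_c(s)$, $N(c,p)$ falls by $x_c(s)$, and
the contests without~$p$ do not change. Let
$\mu_c=\min_{c'\notin\{p,c\}}N(c,c')$, where $\min\emptyset=\infty$.
Candidate~$p$ wins if and only if, for some integer~$z$, its new score is
at least~$z$ and all other new scores are at most~$z$. We may take $z$ to
be the new score of~$p$, so $\score(p)\le z\le\score(p)+t$. For fixed~$z$,
the conditions are
\[
 x_c(s)\ge z-N(p,c)\ \text{ for all }c\ne p,\qquad
 x_c(s)\ge N(c,p)-z\ \text{ if }\mu_c>z .
\]
Let $d_c$ be the maximum of $0$ and the bounds that apply to~$c$.

For both rules we discard the pairs with $|d|>\tau$, which no action meets.
\end{proof}

All our algorithms therefore solve the following problem: given an
arbitrary target, decide whether an action of price at most~$B$ meets it.

The \emph{profile} of an action~$s$ is $(|s|,\min\{x(s),d\})$. Suppose that
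we fix the shifts of some voters and that they have profile $(\sigma,y)$.
Then the other voters must meet the \emph{residual target}
$(\tau-\sigma,d-y)$ with the remaining budget. We discard the choice if
this pair is not a target or if the budget is exceeded. The next lemma is
the known dynamic program~\cite{FMS}.

\begin{lemma}\label{lem:dp}
Given a target, a set of voters, and a real number $0<u\le t$, one can find
a cheapest action on these voters for every attainable profile
$(\sigma,y)$ with $\sigma\le u$ in time
\[
 O^*\Bigl(\min\Bigl\{\prod\nolimits_c(d_c+1),\ (et/u)^u\Bigr\}\Bigr).
\]
In particular, a cheapest action meeting the target can be found in time
$O^*(2^{|d|})$.
\end{lemma}

\begin{proof}
Process the voters one at a time and keep a cheapest action for each
profile reached. The next profile depends only on the current one and on
the next shift. There are $\prod_c(d_c+1)\le2^{|d|}$ vectors $y\le d$.
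Those with $|y|\le u$ can be encoded as subsets of size at most~$u$ of a
$t$-element set, so~\eqref{eq:binom} applies.
\end{proof}

\section{Parameterization by the Number of Unit Shifts}\label{sec:t}

We give the algorithms first and the lower bounds afterwards. The
algorithms share one observation: shifts that are much longer than the
width can be guessed.

\begin{lemma}\label{lem:long}
For every $\eps>0$ one can compute an integer $k\ge1$ with $k=O_\eps(w)$
such that the actions whose nonzero entries all exceed~$k$ can be listed in
time $O^*(2^{\eps t})$.
\end{lemma}

\begin{proof}
Let $k=\min\{\ell,\lceil K\log(2+n/t)\rceil\}$ for a large constant~$K$.
If $k=\ell$, only the zero action qualifies. Otherwise, such an action has
at most $t/k$ nonzero entries. It is determined by its support and by the
set of its nonzero partial sums, that is, by at most $2t/k$ elements of a
set of size $n+t$. By~\eqref{eq:binom}, the logarithm of the number of
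choices is at most
\[
 \frac{2t}{k}\Bigl(\log(1+n/t)+\log\frac{ek}{2}\Bigr)
 \le t\Bigl(\frac2K+\frac{2\log(2k)}{k}\Bigr).
\]
Since $k\ge K$, this is at most $\eps t$ when $K$ is large enough.
\end{proof}

\subsection{All Instances}

Koivisto~\cite{Koi} saves time in set partitioning by covering certain
elements first. In our setting, reordering the shifts in this way loses
track of which voters have been used. We avoid this by postponing only
those shifts for which a second use of the voter is visible from the
candidates passed.

\begin{theorem}\label{thm:all}
There is a constant $\kappa>0$ such that Borda and Maximin \SB{} with
arbitrary prices can be solved deterministically in time
$O^*(2^{t-\kappa t/w})$, and hence in time $O^*(2^{t-2\sqrt{\kappa t}})$.
\end{theorem}

\begin{proof}
Fix a target $(\tau,d)$. Take $k$ from Lemma~\ref{lem:long} with
$\eps=1/16$, and call a shift \emph{long} if its length exceeds~$k$. Let
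\[
 g=\lfloor t/(24k)\rfloor,\qquad D=\{c: d_c=1\}.
\]
Suppose that $|D|\le t-g$. Since $j+1\le2^{4j/5}$ for $j\ge2$, we have
\[
 \prod_c(d_c+1)\le2^{|D|+4(t-|D|)/5}\le2^{t-g/5},
\]
and we apply Lemma~\ref{lem:dp}. From now on let $|D|>t-g$. We run two
procedures and return the cheaper result.

\emph{First procedure.} List the actions that consist of long shifts and
have at least $t/8$ unit shifts. Complete each of them on the remaining
voters by Lemma~\ref{lem:dp}. The residual demands sum to at most $7t/8$,
so this takes time $O^*(2^{t/16+7t/8})$. It finds an optimum if the long
shifts of some optimal action have total length at least $t/8$.

\emph{Second procedure.} Fix $Q\subseteq D$ with $|Q|=g$. For
$Y\subseteq D\setminus Q$, let $f(Y)$ be the least price of a partition
of~$Y$ into sets $P_i(j)$ with $1\le j\le\ell$, where $P_i(j)$ costs
$\pi_i(j)$. We have $f(\emptyset)=0$ and, for $Y\neq\emptyset$,
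\[
 f(Y)=\min\{\pi_i(j)+f(Y\setminus P_i(j)) : P_i(j)\subseteq Y,\
 1\le j\le\ell\},
\]
so all values can be computed in time $O^*(2^{t-g})$. Next apply
Lemma~\ref{lem:dp} to all voters with $u=t/4$. This takes time
$O^*(2^{7t/8})$, because $(4e)^{1/4}<2^{7/8}$. Consider each resulting
profile $(\sigma,y)$ for which $d-y$ is the indicator vector of a set
$Y\subseteq D\setminus Q$ with $|Y|=\tau-\sigma$ and $f(Y)<\infty$. Combine
its cheapest action~$s'$ with a cheapest partition of~$Y$.

Each combination is an action that meets the target, provided that no
voter is used twice. Every nonempty set $P_i(j)$ contains the candidate~$c$
immediately above~$p$ in the ranking of voter~$i$. Hence the partition uses
$i$ at most once. If $s'_i>0$, then $s'$ passes~$c$. So either $c\notin D$
or $y_c=d_c$, and in both cases $c\notin Y$. Then the partition does not
use~$i$ at all.

Now let $s$ be an optimal action whose long shifts have total length less
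than $t/8$, and write $x=x(s)$. Call a voter~$i$ \emph{plain} if
$1\le s_i\le k$ and every $c\in P_i(s_i)$ satisfies $c\in D\setminus Q$ and
$x_c=1$. We have
\[
 \sum_{c\notin D}x_c+\sum_{c\in D}(x_c-1)=\tau-|D|<g,
\]
and all terms are nonnegative. So at most $2g$ unit shifts pass a
candidate~$c$ with $c\notin D$ or $x_c\ge2$. At most $g$ further unit
shifts pass a candidate of~$Q$. Thus at most $3g$ voters with
$1\le s_i\le k$ are not plain, and the voters who are not plain contribute
$\sigma\le t/8+3gk\le t/4$ unit shifts.

Let $(\sigma,y)$ be their profile, and let $Y$ be the set of candidates
passed by plain voters. The sets $P_i(s_i)$ of the plain voters
partition~$Y$, and no other voter passes a member of~$Y$. All demands
outside~$Y$ are met by the voters who are not plain. Hence $d-y$ is the
indicator vector of~$Y$, and $|Y|=\tau-\sigma$. The second procedure
considers this profile and finds an action no more expensive than~$s$.

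Since $g/5\le t/16$, the total time is $O^*(2^{t-g/5})$. As $k=O(w)$, this
gives the first bound. The second follows from $2^w\le n+2$ and
$\kappa t/w+w\ge2\sqrt{\kappa t}$.
\end{proof}

\subsection{Small Width and Polynomial Budgets}

In this subsection and the next we assume that $t$ exceeds a suitable
constant, since otherwise Lemma~\ref{lem:dp} takes polynomial time. We
first reduce to a partition problem on $O(t)$ elements.

\begin{lemma}\label{lem:part}
Fix $\eps>0$ and let $w=o(\log t)$. Given a target, one can list in time
$O^*(2^{\eps t})$ instances of \WSP{} such that an action of price at
most~$B$ meets the target if and only if one of them is a yes-instance.
Each has between $t$ and $O_\eps(t)$ elements, $2^{o(t)}$ sets, sets of
size $O_\eps(w)$, and budget at most~$B$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:long} with $\eps/2$ and try all choices for the shifts
longer than~$k$. For each choice, remove the voters used and let $(\tau,d)$
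be the residual target. It remains to consider shifts of length at
most~$k$, and $k\le\log t$.

\emph{Tokens.} Let $T$ consist of $d_c$ tokens for each candidate~$c$ and
of $\tau-|d|$ blank tokens. A nonempty set $A\subseteq T$ with $|A|\le k$
\emph{fits} voter~$i$ if $P_i(|A|)$ is defined and the nonblank tokens
of~$A$ belong to distinct candidates of $P_i(|A|)$. An action~$s$ with
entries at most~$k$ meets the target if and only if $T$ can be partitioned
into sets~$A_i$, one for each $i$ with $s_i>0$, such that $|A_i|=s_i$ and
$A_i$ fits~$i$. Indeed, if $s$ meets the target, give the tokens of each
candidate~$c$ to $d_c$ of the unit shifts that pass~$c$, and give blank
tokens to all other unit shifts. The converse is immediate.

\emph{Fewer voters.} We use the exchange argument of~\cite{BCFNN}. For each
set~$A$, mark $t$ voters that it fits with the smallest prices
$\pi_i(|A|)$, or all of them if there are fewer. Suppose that a solution
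gives $A$ to an unmarked voter. At most $t-1$ other voters are in use, so
one of the $t$ voters marked for~$A$ is free and can take $A$ at no greater
price. We may therefore keep only the marked voters. Their number is
$n'\le t(t+1)^k=2^{O(\log^2t)}$.

\emph{Colors.} We construct colorings of these voters such that every set
of at most $t$ voters is colored injectively by one of them. The
construction follows Naor, Schulman, and Srinivasan~\cite{NSS}. Let
$b=\lceil\sqrt t\rceil$ and let $L\ge2$ be an integer constant. A random map
into $Lb$ colors is injective on a given set of at most $b$ voters with
probability at least $(1-1/L)^b\ge4^{-b/L}$. There are at most
$(n'+1)^b=2^{o(t)}$ such sets. By the method of conditional expectations,
we can find in time $2^{o(t)}$ a map that is injective on at least a
$4^{-b/L}$ fraction of the sets not yet handled. Repeating this yields a
family~$\mathcal H$ of $4^{b/L}t^{O(1)}$ maps that handles all of them.

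Cut the list of voters into $b$ possibly empty intervals in all ways.
Choose a map from~$\mathcal H$ for each interval in all ways, with separate
colors for different intervals. A set of at most $t\le b^2$ voters meets
each interval of some such division in at most $b$ voters, so it is colored
injectively at least once. The set~$Z$ of colors has size $Lb^2$, which
lies between $t$ and $4Lt$. The number of colorings is at most
\[
 (n'+1)^b\,|\mathcal H|^b\le2^{8t/L+o(t)},
\]
which is $O(2^{\eps t/3})$ for large enough~$L$.

\emph{The instances.} For each coloring~$\chi$, take the universe
$T\cup Z$. Whenever $A$ fits a marked voter~$i$, include the set
$A\cup\{\chi(i)\}$ with weight $\pi_i(|A|)$. Of equal sets keep a lightest
one. Include every singleton of~$Z$ with weight~$0$, and use the remaining
budget. A partition uses each color once, so it uses each voter at most
once and gives an action of the same price. Conversely, an action on marked
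voters that meets the target gives a partition of no greater weight
whenever $\chi$ is injective on its support.
\end{proof}

\begin{theorem}\label{thm:poly}
Fix $\eps>0$ and an integer $\gamma\ge1$. Using Fact~\ref{fact:sc}, Borda
and Maximin \SB{} with $w=o(\log t)$ and $B\le t^\gamma$ can be solved
deterministically in time $O^*(2^{\eps t})$.
\end{theorem}

The condition on the budget is no restriction for unit prices, where $B$
may be replaced by $\min\{B,t\}$.

\begin{proof}
Apply Lemma~\ref{lem:part} with $\eps/2$. It suffices to solve each
resulting instance $(U,\F)$ in time $O^*(2^{o(t)})$. Let $N=|U|$ and delete
all sets that are heavier than the budget.

Put $b=\lceil\sqrt t\rceil$ and $h=2\gamma+1$. Give each set $h+1$
\emph{attributes}: its size and the $h$ digits of its weight in base~$b$.
All attributes take values in $\{0,\dots,b-1\}$. Guess the number $r\le N$
of sets in the partition. For each attribute~$a$ and value~$v$, guess the
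number $r_{a,v}$ of these sets on which $a$ has value~$v$, subject to
$\sum_vr_{a,v}=r$. There are $(N+1)^{O(hb)}=2^{o(t)}$ guesses. A guess
determines the total size and the total weight of the sets. Keep it only if
the former is~$N$ and the latter is within the budget.

For each remaining guess, add $r_{a,v}$ new elements with label $(a,v)$,
for all $a$ and~$v$. Replace each $S\in\F$ by all sets that arise from~$S$
by adding, for each attribute~$a$, one element labeled $(a,v)$, where $v$
is the value of~$a$ on~$S$. Ask whether at most $r$ of the new sets cover
the enlarged universe.

A partition that agrees with the guess gives such a cover, by distributing
the new elements among its sets. Conversely, each attribute has $r$ new
elements, and each new set contains exactly one of them. A cover with at
most $r$ sets therefore has exactly $r$ sets and covers each new element
once. So the underlying sets of~$\F$ agree with the guess. They cover~$U$
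and their sizes sum to~$N$, so they partition~$U$. Their weight is within
the budget.

The new universe has $N'$ elements with $t\le N'\le(h+2)N=O(t)$. There are
$2^{o(t)}$ new sets, each of size $O(w)+h+1=o(\log N')$. By
Fact~\ref{fact:sc}, each guess is decided in time $2^{o(t)}$.
\end{proof}

\subsection{Small Width and Arbitrary Prices}

Large prices have too many digits for the preceding proof. We pass to the
traveling salesman problem instead, and for this we must first reduce the
number of sets. Sparsification of this kind is central to~\cite{CMZ,KKN}.
We prove the weighted form that we need by a container argument in the
style of Kleitman and Winston~\cite{KW}.

\begin{lemma}\label{lem:sparse}
Let $0<\delta\le1/2$, and consider a \WSP{} instance with $N$ elements and
sets of size at most $k\le\delta N/2$. In time
$O^*((e/\delta)^{2\delta N})$ one can list at most $(e/\delta)^{\delta N}$
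subfamilies, each with at most $2^{2k/\delta}N$ sets, such that one of them
contains a lightest partition whenever a partition exists.
\end{lemma}

\begin{proof}
Multiply all weights by $2^{|\F|}$ and add $2^{j-1}$ to the weight of the
$j$th set. This preserves strict comparisons between subfamilies and
removes all ties. Let $\K$ consist of the lightest partition of each set
$Y\subseteq U$ with $|Y|\le\delta N$ that has a partition, including the
empty partition of~$\emptyset$. We compute $\K$ by dynamic programming over
these sets~$Y$. We have $|\K|\le\min\{2^N,(e/\delta)^{\delta N}\}$.

For $J\subseteq\F$, let $\nu(J)$ be the number of members of~$\K$ that
contain~$J$. Put $R=2^{2k/\delta}$. For each $J\in\K$ we output
\[
 \F_J=\{S\in\F:\nu(J\cup\{S\})>\nu(J)/R\}.
\]
This can be done within the stated time. Each member of~$\K$ has at most
$N$ sets, so $\sum_S\nu(J\cup\{S\})\le N\nu(J)$ and $|\F_J|\le RN$. Note
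that $\nu(J)\ge1$ and $J\subseteq\F_J$.

Let $X$ be the lightest partition of~$U$. Each subfamily of~$X$ is the
lightest partition of its union, and so belongs to~$\K$ if it covers at
most $\delta N$ elements. Start with $J=\emptyset$ and, while there is a
set $S\in X\setminus\F_J$, add it to~$J$. We claim that throughout
\[
 J\in\K\qquad\text{and}\qquad\nu(J)\le2^N/R^{|J|}.
\]
This holds at the start. If it holds for~$J$, then $\nu(J)\ge1$ gives
$|J|\le\delta N/(2k)$. Hence $J\cup\{S\}$ covers at most
$\delta N/2+k\le\delta N$ elements and lies in~$\K$. The bound on~$\nu$ is
kept because $S\notin\F_J$. Each step enlarges~$J$, so the process ends,
and then $X\subseteq\F_J$.
\end{proof}

The next lemma uses standard Hamiltonicity gadgets that go back to
Karp~\cite{Karp}. Its proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:tsp}
Given a \WSP{} instance with $N$ elements and $M$ sets of size at most~$k$,
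one can construct in polynomial time a weighted directed graph with at most
$N+(3k+1)M+2$ vertices in which the weights of the Hamiltonian cycles are
exactly the weights of the partitions.
\end{lemma}

\begin{theorem}\label{thm:arb}
Fix $\eps>0$. Using Fact~\ref{fact:tsp}, Borda and Maximin \SB{} with
$w=o(\log\log t)$ and arbitrary prices can be solved in time
$O^*(2^{\eps t})$ with error probability at most $1/3$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:part} with $\eps/3$. The resulting instances have
$N=O(t)$ elements and sets of size $k=o(\log\log t)$. Apply
Lemma~\ref{lem:sparse} to each, with a constant~$\delta$ so small that
$(e/\delta)^{2\delta N}\le2^{\eps t/3}$. Each subfamily has at most
$t(\log t)^{o(1)}$ sets, so its graph from Lemma~\ref{lem:tsp} has at most
$t(\log t)^{o(1)}$ vertices. Give the missing arcs weight $B+1$. By
Fact~\ref{fact:tsp}, we find a lightest Hamiltonian cycle in time
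\[
 O^*\bigl(2^{t/(\log t)^{1/8-o(1)}}\bigr)=O^*(2^{o(t)}).
\]
We accept if some returned cycle is within the budget of its instance. This
never happens for a no-instance. For a yes-instance it suffices that one
particular call succeeds, which has probability at least $2/3$.
\end{proof}

\subsection{Lower Bounds}

Both lower bounds come from one construction.

\begin{lemma}\label{lem:hard}
Let $\F$ be a family of nonempty subsets of size at most $k\le N$ of an
$N$-element set~$U$, and let $1\le r\le N$. For Borda and Maximin, and for
unit as well as all-or-nothing prices, one can construct in polynomial time
an instance with $t=B=N+2r$ that is a yes-instance if and only if $r$ sets
of~$\F$ partition~$U$. This holds for every $\ell$ with $k+2\le\ell\le t$.
\end{lemma}

\begin{proof}
The candidates are $U\cup\{p,a,a',f,f'\}$. Call the members of
$U\cup\{a,a'\}$ \emph{rivals}. Put $d_u=1$ for $u\in U$, $d_a=d_{a'}=r$,
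and $d_f=d_{f'}=0$, so that $|d|=t$. For each $S\in\F$, create the voter
\[
 v_S\colon\ a\succ\seq S\succ a'\succ p\succ f\succ f'\succ
 \seq{U\setminus S}
\]
and a voter with the opposite ranking. So far all contests are tied. For a
rival~$c$, let $R_c$ be the set of the other rivals.

For Borda, add for each rival~$c$ exactly $t+d_c$ copies of the pair
\[
 p\succ f\succ c\succ f'\succ\seq{R_c},\qquad
 \rev{R_c}\succ c\succ f'\succ f\succ p .
\]
Relative to~$p$, such a pair adds one point to~$c$, takes one from~$f'$,
and changes nothing else. So an action~$s$ is successful if and only if
$x_c(s)\ge d_c+t-|s|$ for all rivals~$c$. Since $|s|\le t=|d|$, this is
equivalent to $x(s)=d$.

For Maximin, add instead $d_c$ copies of the pair
\[
 c\succ f\succ p\succ f'\succ\seq{R_c},\qquad
 \rev{R_c}\succ c\succ f'\succ p\succ f .
\]
In such a pair, $c$ beats $f$, $p$, and $f'$ twice, and all other contests
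are tied. Thus $N(p,c)=n/2-d_c$ for all $c\ne p$, and every rival has at
least $n/2$ votes in each of its contests. If $x(s)\ge d$, then the new
score of~$p$ is at least $n/2$ and all others are at most $n/2$. If
$x_c(s)<d_c$, then the new score of~$p$ is below $n/2$ and that of~$c$ is
at least $n/2$. Again, $s$ is successful if and only if $x(s)=d$.

Suppose that $x(s)=d$. Every voter other than the $v_S$ ranks $p$ first, or
immediately below $f$ or~$f'$. So only voters $v_S$ are shifted. Each such
shift passes~$a'$, so there are exactly $r$ of them, and each must also
pass~$a$. Their sets therefore partition~$U$. Conversely, given a partition
into $r$ sets, moving $p$ to the top for the corresponding voters gives
$x(s)=d$ with shifts of length at most $k+2$.

This action costs~$B$ under unit prices. It also costs~$B$ under the
all-or-nothing prices that charge $|S|+2$ for $v_S$ and $B+1$ for every
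other voter.
\end{proof}

\begin{theorem}\label{thm:lower}
Assume the Log-Set-Cover Conjecture. For every $0<\eps<1$ there is a
constant~$\Gamma$ such that neither Borda nor Maximin \SB{} with
$\ell\le\Gamma\log t$ and $B=t$ can be solved in time
$O^*(2^{(1-\eps)t})$. This holds for unit prices and for all-or-nothing
prices.
\end{theorem}

\begin{proof}
Take $\Delta$ from the conjecture for $\eps/2$, and let
$z=\lceil4/\eps\rceil$. Consider a \SC{} instance with sets of size at most
$\Delta\log N$ and solution size $r_0\le N$. By adding fewer than $z$
elements, each with its own singleton set, and raising $r_0$ accordingly,
we may assume that $z$ divides~$r_0$.

We group the sets as in Cygan et al.~\cite{CDL}. Let $\F$ consist of all
nonempty subsets of unions of at most $z$ given sets. Each union has at
most $N^{z\Delta}$ subsets, so $\F$ has polynomial size. A cover with at
most $r_0$ sets exists if and only if, for some $r\le r_0/z$, there are $r$
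sets of~$\F$ that partition the universe.

Apply Lemma~\ref{lem:hard} for each such~$r$. We get $t\le(1+\eps/2)N$ and
$\ell\le z\Delta\log N+2\le\Gamma\log t$, where $\Gamma=z\Delta+2$. An
$O^*(2^{(1-\eps)t})$-time algorithm would thus solve the \SC{} instance in
time $O^*(2^{(1-\eps/2)N})$.
\end{proof}

\begin{theorem}\label{thm:kernel}
Unless $\collapse$, neither Borda nor Maximin \SB{} parameterized by~$t$
has a polynomial partial kernel. This holds for inputs with $\ell=t$ and
unit prices, and for inputs with $\ell=t$ and all-or-nothing prices.
\end{theorem}

\begin{proof}
Suppose that there is such a partial kernel. We shrink the numbers in its
output in the way that is standard for weighted kernels~\cite{EKMR}. List
its prices and its budget in one vector, which has dimension $t^{O(1)}$.
Whether an action is affordable depends only on the sign of the product of
this vector with a vector over $\{-1,0,1\}$. By Fact~\ref{fact:ft}, we can
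replace the entries by numbers with $t^{O(1)}$ bits. The bounds on the
shifts can be capped at the number of voters times the number of
candidates. The answer is now determined by a string of $O(t^c)$ bits, for
some fixed positive integer~$c$.

Let $k=c+2$, and take a $k$-uniform hypergraph whose number~$N$ of vertices
is divisible by~$k$. Lemma~\ref{lem:hard} with $r=N/k$ turns the question
whether it has a perfect matching into an instance with $t\le2N$. We can
thus reduce this question to $O(N^{k-2})$ bits, and Fact~\ref{fact:dm}
gives $\collapse$.
\end{proof}

\section{Parameterization by the Budget}\label{sec:B}

If every unit shift costs at least~$1$, then an affordable bribery has at
most $B$ unit shifts, so we may set $t=\ell=B$. Theorem~\ref{thm:all} then
gives time $O^*(2^{B-\Omega(\sqrt B)})$. For unit prices,
Theorem~\ref{thm:lower} shows that the base~$2$ is optimal under the
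Log-Set-Cover Conjecture. Strictly convex prices behave differently,
whatever the width.

\begin{theorem}\label{thm:convex}
Fix $\eps>0$. Using Fact~\ref{fact:sc}, Borda and Maximin \SB{} with
strictly convex prices and $t=\ell=B$ can be solved deterministically in
time $O^*(2^{\eps B})$.
\end{theorem}

\begin{proof}
Let $k$ be a large constant and $\delta=2/k$. We may assume that $t\ge k$.
The prices are integers, so strict convexity gives
$\pi_i(j)\ge j(j+1)/2$. In an affordable action, the shifts longer than~$k$
therefore have total length at most~$\delta t$.

Apply Fact~\ref{fact:sep} with $a=\lceil\delta t\rceil$ and $b=t$. For each
affordable action, some listed set $W\subseteq V$ contains the voters with
$s_i>k$ and avoids those with $1\le s_i\le k$. For each target and each
listed set~$W$, apply Lemma~\ref{lem:dp} to~$W$ with $u=\delta t$. For each
resulting profile, test whether the voters in $V\setminus W$ can meet the
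residual target with the remaining budget and with shifts of length at
most~$k$. By the choice of the sets~$W$, some test succeeds if and only if
the instance is a yes-instance.

Each test has width at most~$k$ and budget at most~$t$. So the algorithm
from the proof of Theorem~\ref{thm:poly} performs it in time
$O^*(2^{\eps t/2})$. The number of tests is
\[
 O^*\Bigl(\tbinom{a+t}{a}\,2^{o(t)}\,(e/\delta)^{\delta t}\Bigr),
\]
which is $O^*(2^{\eps t/2})$ when $k$ is large enough.
\end{proof}

\section{Conclusion}\label{sec:end}

For Borda and Maximin \SB, the factor $2^t$ can be improved on all
instances. It becomes subexponential for small width and, in terms of the
budget, for strictly convex prices. On unrestricted instances our saving is
only $2^{\Omega(\sqrt t)}$, and a saving of $2^{\Omega(t)}$ would refute
the Log-Set-Cover Conjecture.

Two gaps remain. The first is to determine the best saving between these
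two bounds. The second concerns arbitrary prices, for which our
subexponential algorithm needs width $o(\log\log t)$, while the lower bound
needs logarithmic width. We do not know whether large prices make the
problem harder in between.

\appendix
\section{Proof of Lemma~\ref{lem:tsp}}\label{app}

Let $U=\{1,\dots,N\}$ and $\F=\{S_1,\dots,S_M\}$. Create vertices
$u_0,\dots,u_M$ and $z_0,\dots,z_N$, with arcs $u_M\to z_0$ and
$z_N\to u_0$. For each pair $(j,i)$ with $i\in S_j$, create a
\emph{triple} of vertices with arcs
\[
 a_{ji}\leftrightarrow b_{ji}\leftrightarrow c_{ji},\qquad
 z_{i-1}\to c_{ji},\qquad a_{ji}\to z_i .
\]
Link the triples of each set $S_j$ into a chain: add arcs from $u_{j-1}$ to
the first $a$-vertex, from each $c$-vertex to the next $a$-vertex, and from
the last $c$-vertex to~$u_j$. Finally, add a \emph{direct} arc
$u_{j-1}\to u_j$ with the weight of~$S_j$. All other arcs have weight~$0$.

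Given a partition, walk from $u_0$ to~$u_M$, taking the direct arc for each
chosen set and the chain for each other set. Then walk from $z_0$ to~$z_N$,
going from $z_{i-1}$ to~$z_i$ through the triple of the chosen set that
contains~$i$, and return to~$u_0$. This is a Hamiltonian cycle of the same
weight.

Conversely, a Hamiltonian cycle traverses each triple either
\emph{forward}, as $a,b,c$, or \emph{backward}, as $c,b,a$, because $b$ has
no other neighbors. A forward triple must be entered and left along its
chain, which forces the neighboring triples of the chain to be forward.
Hence all triples of a set have the same direction. The direct arc
of~$S_j$ is used exactly if its triples are backward. Moreover, the triple
$(j,i)$ is backward exactly if the arc $z_{i-1}\to c_{ji}$ is used, and the
cycle leaves $z_{i-1}$ exactly once. So the sets with backward triples
partition~$U$, and their weight is that of the cycle. \qed

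\end{document}
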